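# A local Nichtnegativstellensatz for polynomials in noncommuting variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positivity of noncommutative (nc) polynomials on sets cut out of a convex set $\mathcal C$ by finitely many *arbitrary* polynomial inequalities. Here $\mathcal C$ is the nc ball, the nc polydisc, or any bounded set defined by a monic linear matrix inequality. There are three main results.

1. An nc polynomial that is positive semidefinite near every operator point of such a set, relative to $\mathcal C$, is a weighted sum of hermitian squares. Neither strict positivity nor convexity of the set is required.
2. For star-shaped sets it suffices to test matrices of bounded size that satisfy the extra constraints up to $\varepsilon$. If each extra constraint is a positive semidefinite constant plus a homogeneous polynomial, then polynomials of degree $2d+1$ passing this test have certificates of half-degree $d+O(1/\varepsilon)$.
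3. A polynomial that is positive semidefinite on a nonempty basic *open* set of matrix tuples factors, without increase of degree, as $g^*Qg$ with $Q$ positive definite on that set.

## 1. Introduction

Free real algebraic geometry looks for algebraic certificates of inequalities that hold for matrices or operators of every size. Its model result is Helton's theorem that a positive semidefinite nc polynomial is a sum of hermitian squares [Hel02]. Under constraints one asks for sums of hermitian squares *with weights*. These can be found by semidefinite programming (SDP) [PNA10].

### 1.1. Motivation

Two kinds of theorems provide such certificates. The Positivstellensatz of Helton and McCullough [HM04] accepts arbitrary archimedean constraints, but does not allow the polynomial $f$ to have zeros. The Nichtnegativstellensatz of Cafuta, Klep and Povh [CKP12, Theorem 3.4] allows zeros and bounds the degree, but concerns only the ball and the polydisc.

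Helton, Klep and McCullough [HKM12] extended the second theorem to monic concave constraints. Later versions treat varieties of left ideals [HKN13], operator pencils and coefficients [Zal16, JKM26], and rational functions [Vol21, JKV26]. These results rest on convexity. Certificates that allow zeros on nonconvex sets are known for special constraints, such as a hereditary quadratic [HKV19, Vol21], unions of intervals [JZ26], or the relations of certain free products [JKLM26].

No theorem can allow both arbitrary constraints and arbitrary zeros (Example 3.3(b)). We show that the only possible obstruction is that $f$ fails to be positive semidefinite arbitrarily close to the feasible set.

### 1.2. Contribution

Let $\mathcal C$ be as in the abstract and let $S$ be a finite set of further constraints.

First, we prove a *local* Nichtnegativstellensatz (Theorem 3.1). If every feasible tuple of operators has a neighborhood in $\mathcal C$ on which $f\succeq0$, then $f$ has a certificate. Nothing is assumed about the zeros of $f$. They may be degenerate, infinite in number, or on the boundary of $\mathcal C$. Once $S$ and the radius of the neighborhoods are fixed, one degree bound serves all $f$ of given size and degree. The hypothesis is weaker than those of [HM04] and [CKP12]. The commutative analog is false: the Motzkin form is nonnegative on $\mathbb R^3$, yet a comparison of lowest-degree terms shows that it has no certificate on the ball.

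Second, for star-shaped sets we give a quantitative version which is tested on matrices only (Theorem 4.1). Its case $S=\varnothing$ contains [CKP12, Theorem 3.4], with the same degree and the same matrix size. For homogeneous constraints relaxed by $\varepsilon$, the half-degree grows by $O(1/\varepsilon)$. This order is optimal over constraints of bounded degree and coefficient norm.

Third, on basic open sets of matrices, bounded or not, all zeros can be divided out (Theorem 5.1).

The separation and GNS arguments follow [CKP12, HKM12], and limits of truncated functionals appear in [PNA10]. Slowly varying cutoffs go back to Berg [Ber75] and Arveson [Arv77]. Loring and Shulman [LS09] used them to lift softened homogeneous relations. The closest precedent for §4 is the work of Coudron and Vidick [CV15], who round SDP solutions for nonlocal games to approximately commuting strategies with the same value. The new step in §3 is to glue a truncated representation to a limit of such representations. This preserves both the low moments and the convex constraint exactly.

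### 1.3. Reader's guide

Notation is fixed in §2. The local Nichtnegativstellensatz is proved in §3, the degree bounds in §4, and the factorization in §5. Section 6 records the consequence for optimization and the limits of our results.

## 2. Notation and Preliminaries

### 2.1. Words and nc polynomials

Let $X=(X_1,\dots,X_n)$ be symmetric noncommuting letters. A *polynomial* is a finite sum $p=\sum_w p_ww$ over words $w$, with real matrices $p_w$ of a common format. The involution $*$ transposes coefficients and reverses words. We write $|w|$ for the length of $w$, and put
$$\|p\|_1=\sum_w\|p_w\|,\qquad \sigma(d)=1+n+\dots+n^d .$$
The symmetric $\nu\times\nu$ polynomials of degree at most $k$ form the space $\operatorname{Sym}^\nu_k$. The $1\times\nu$ polynomials of degree at most $k$ form the space $R_k$.

A *tuple* $A=(A_1,\dots,A_n)$ consists of bounded self-adjoint operators on a nonzero real Hilbert space. We set $\|A\|=\max_i\|A_i\|$ and $p(A)=\sum_w p_w\otimes w(A)$. The symbol $\succ0$ means positive and invertible. If $\|A\|,\|B\|\le1$, then
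$$\|p(A)-p(B)\|\le \sum_w|w|\,\|p_w\|\,\|A-B\|. \tag{1}$$
We use the standard fact that a polynomial vanishing on all tuples of symmetric matrices is zero [Row80].

### 2.2. Nc semialgebraic sets

Fix
$$q=I-\Lambda_0-\Lambda_1^*\Lambda_1,$$
where $\Lambda_0=\Lambda_0^*$ and $\Lambda_1$ are homogeneous linear polynomials, possibly zero. Let $\mathcal C$ be the class of tuples with $q(A)\succeq0$. **We assume that $\|A\|\le1$ on $\mathcal C$.** For bounded $\mathcal C$ this is a matter of scaling.

**Example 2.1.** The nc ball is given by $q=1-\sum_iX_i^2$. The nc polydisc is given by $q=\operatorname{diag}(1-X_1^2,\dots,1-X_n^2)$. The case $\Lambda_1=0$ is a monic linear matrix inequality.

**Lemma 2.2.** *Let $A,B\in\mathcal C$. Let $a,b$ be operators from a common Hilbert space into the spaces of $A$ and $B$, with $a^*a+b^*b\preceq I$. Then $a^*Aa+b^*Bb\in\mathcal C$.*

*Proof.* By Schur complements, $\mathcal C$ is also defined by the monic linear pencil
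$$\hat q=\begin{bmatrix}I&\Lambda_1\\ \Lambda_1^*&I-\Lambda_0\end{bmatrix}.$$
Suppressing identity tensor factors,
$$\hat q(a^*Aa+b^*Bb)=a^*\hat q(A)a+b^*\hat q(B)b+(I-a^*a-b^*b)\succeq0 .\qquad\blacksquare$$

Throughout, $S$ is a finite set of nonconstant symmetric polynomials of any sizes, and $S+\eta=\{s+\eta I: s\in S\}$.

**Definition 2.3.** Let $\mathcal C_S^\infty$ be the class of all $A\in\mathcal C$ with $s(A)\succeq0$ for every $s\in S$, and let $\mathcal C_S$ consist of its matrix tuples. Let $\mathcal N_\varepsilon(S)$ be the class of all $B\in\mathcal C$ such that $\|B-A\|\le\varepsilon$ for some $A\in\mathcal C_S^\infty$ acting on the same space.

## 3. A local Nichtnegativstellensatz

### 3.1. Truncated quadratic modules

Let $M_{S,N}\subseteq\operatorname{Sym}^\nu_{2N}$ be the cone of finite sums of terms
$$h^*sh,\qquad s\in S\cup\{1,q\},\qquad \deg s+2\deg h\le2N,$$
where $h$ has $\nu$ columns. The size $\nu$ will be clear from the context. Put $M_S=\bigcup_NM_{S,N}$. Elements of $M_S$ are positive semidefinite on $\mathcal C_S^\infty$.

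For $\eta\ge0$ we have $M_{S+\eta,N}\subseteq M_{S,N}$. Hence the cones $M_{S+1/N,N}$ increase with $N$. For $\nu=1$, the cone $M_{\varnothing,N}$ of the ball or the polydisc is the cone $M_{\mathbb B,N}$ or $M_{\mathbb D,N}$ of [CKP12].

### 3.2. Main result

**Theorem 3.1 (Local Nichtnegativstellensatz).** *For $f\in\operatorname{Sym}^\nu_{2d+1}$ the following are equivalent.*

1. *For every $A\in\mathcal C_S^\infty$ there is $\varepsilon>0$ such that $f(B)\succeq0$ for all $B\in\mathcal C$ with $\|B-A\|\le\varepsilon$.*
2. *$f\succeq0$ on $\mathcal C^\infty_{S+\eta}$ for some $\eta>0$.*
3. *$f\in M_{S+\eta}$ for some $\eta>0$.*

*In particular, (1) implies $f\in M_S$. Moreover, for each $\varepsilon>0$ there is $N=N(q,S,\nu,d,\varepsilon)$ such that, for all $f\in\operatorname{Sym}^\nu_{2d+1}$,*
$$f\succeq0\ \text{ on }\ \mathcal N_\varepsilon(S)\quad\Longrightarrow\quad f\in M_{S+1/N,N}\subseteq M_{S,N}. \tag{2}$$

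**Remark 3.2.** Every archimedean system $S$ is covered. After scaling, the quadratic module generated by $S$ alone contains $1-\sum_iX_i^2$, and we take this polynomial as $q$. Strict positivity is an open condition, so Theorem 3.1 implies the Helton–McCullough Positivstellensatz for finite $S$.

**Example 3.3.**

(a) Let $q=1-X^2-Y^2$, $S=\{Y^4-\frac14\}$ and $f=X(Y^2-\frac14)X+q$. Condition (2) of the theorem holds with $\eta=\frac3{16}$. Since $f$ vanishes at $(0,1)\in\mathcal C_S$ and is negative at $(1,0)\in\mathcal C$, neither [HM04] nor [CKP12] applies.

(b) Neighborhoods cannot be omitted. For $q=1-X^2$ and $S=\{X^3\}$ we have $X\succeq0$ on $\mathcal C^\infty_S$. As is well known, $X\notin M_S$: an element of $M_S$ that vanishes at $0$ is divisible by $X^2$.

(c) Operators cannot be omitted. On the polydisc in the letters $X,U,V,W$, let $S$ consist of the following polynomials and their negatives:
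$$U^2-1,\quad V^2-1,\quad W^2-1,\quad X+UXU+VXV-1,\quad X+WXW.$$
Normalized traces show that $\mathcal C_{S+\eta}$ is empty for small $\eta$. Now split a separable Hilbert space into three infinite-dimensional summands. Let $X=\operatorname{diag}(-I,I,I)$, and let $U,V,W$ be symmetries exchanging the first summand with the second, with the third, and with their sum. This tuple lies in $\mathcal C_S^\infty$, so $-1\notin M_S$.

### 3.3. Proof of Theorem 3.1

#### 3.3.1. Closed cones

**Proposition 3.4.** *If $\mathcal C_S^\infty\ne\varnothing$ and $\eta>0$, then $M_{S+\eta,N}$ is closed.*

*Proof.* Choose $A\in\mathcal C_S^\infty$. After taking a direct sum of copies, it acts on an infinite-dimensional space $H$. For $0\le t\le1$ we have $q(tA)\succeq(1-t)I$. So for $t<1$ close to $1$ there are $\delta>0$ and a norm neighborhood $U$ of $tA$, in the space of all tuples on $H$, such that $s\succeq\delta I$ on $U$ for every $s\in(S+\eta)\cup\{1,q\}$.

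A polynomial vanishing on $U$ vanishes on all tuples on $H$, as one sees by restricting to lines. It is therefore zero. Since $R_N$ is finite-dimensional, there are finitely many $B^{(j)}\in U$ and $\zeta_j\in H^\nu$ such that $h\mapsto(h(B^{(j)})\zeta_j)_j$ is injective on $R_N$. The functional $\mu(p)=\sum_j\langle p(B^{(j)})\zeta_j,\zeta_j\rangle$ then satisfies $\mu(h^*sh)\ge\delta'\|h\|_1^2$ for all terms allowed in $M_{S+\eta,N}$, with a fixed $\delta'>0$.

By Carathéodory's theorem, each element of the cone is a sum of at most $\dim\operatorname{Sym}^\nu_{2N}$ terms. Along a convergent sequence in the cone, $\mu$ is bounded, and hence so are all multipliers $h$. A subsequential limit of the multipliers represents the limit of the sequence. ∎

#### 3.3.2. GNS construction

A *Jacobi tuple* is a tuple $A$ on a space $\bigoplus_{j\ge0}E_j$, with $\dim E_j\le\nu n^j$, such that $P_jA_iP_k=0$ whenever $|j-k|>1$. Here $P_j$ is the projection onto $E_j$. Put $V_j=E_0\oplus\dots\oplus E_j$.

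**Lemma 3.5.** *Let $A$ be a Jacobi tuple, $u\in V_j^\ell$ and $p\in\operatorname{Sym}^\ell_{2e+1}$. Then $\langle p(A)u,u\rangle$ is unchanged when $A$ is replaced by its compression to $V_{j+e}$.*

*Proof.* Expand each word in blocks. A path of at most $2e+1$ steps that starts and ends at levels $\le j$ cannot reach level $j+e+1$. ∎

**Proposition 3.6.** *Let $L:\operatorname{Sym}^\nu_{2N}\to\mathbb R$ be linear, nonnegative on $M_{\varnothing,N}$, and not identically zero on $\operatorname{Sym}^\nu_{2N-1}$. Then there are a Jacobi tuple $A\in\mathcal C$ acting on $V_{N-1}$ and a nonzero $\xi\in E_0^\nu$ such that:*

(a) *$L(p)=\langle p(A)\xi,\xi\rangle$ for all $p\in\operatorname{Sym}^\nu_{2N-1}$;*

(b) *for $j\le N-1$, every $u\in V_j^\ell$ equals $h(A)\xi$ for some $\ell\times\nu$ polynomial $h$ of degree at most $j$.*

*Proof.* Extend $L$ by $L(p)=L(\frac12(p+p^*))$. The form $\langle g,h\rangle=L(h^*g)$ on $R_N$ is symmetric and positive semidefinite. Factor out its null space. Write $\bar g$ for the class of $g$ and $V_j$ for the image of $R_j$. Put $E_j=V_j\ominus V_{j-1}$ for $j<N$, and $E_j=0$ for $j\ge N$.

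For $g,h\in R_{N-1}$ we have $\langle X_ig,h\rangle=\langle g,X_ih\rangle$. This number vanishes if $\bar g=0$ or $\bar h=0$. So $A_i\bar g=P\overline{X_ig}$ defines a self-adjoint operator on $V_{N-1}$, where $P$ is the projection onto $V_{N-1}$. Since $A_iV_j\subseteq V_{j+1}$, this is a Jacobi tuple.

Let $e_1,\dots,e_\nu$ be the unit rows and $\xi=(\bar e_1,\dots,\bar e_\nu)$. Then $h(A)\xi=\bar h$ for $h\in R_{N-1}$, which gives (b). A nonempty word of length at most $2N-1$ can be written as $w=u^*X_iv$ with $|u|,|v|\le N-1$, and
$$\langle w(A)\bar e_\beta,\bar e_\alpha\rangle=\langle A_i\overline{ve_\beta},\overline{ue_\alpha}\rangle=L(e_\alpha^*\,w\,e_\beta).$$
The outer terms also agree for the empty word. This proves (a), and (a) forces $\xi\ne0$.

Finally, let $u=h(A)\xi$ with $\deg h\le N-1$. The components of $\Lambda_1(A)u$ are the projections of the classes of the rows of $\Lambda_1h$. Hence
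$$\langle q(A)u,u\rangle\ge L(h^*(I-\Lambda_0)h)-L(h^*\Lambda_1^*\Lambda_1h)=L(h^*qh)\ge0 .\qquad\blacksquare$$

#### 3.3.3. Gluing

The tuple of Proposition 3.6 may violate the constraints in $S$ badly near its last level. We repair it by gradually replacing its tail. For an integer $m\ge1$ and $x\in\mathbb R$, put
$$\theta(x)=\frac\pi2\min\Big\{1,\max\Big\{0,\frac{x-d}m\Big\}\Big\},\qquad a=\sum_j\cos\theta(j)\,P_j,\qquad b=\sum_j\sin\theta(j)\,P_j. \tag{3}$$
Then $a^2+b^2=I$. On $V_d$ we have $a=I$ and $b=0$, and $a$ vanishes on $V_{d+m}^\perp$.

**Proposition 3.7.** *For each $N>d$, let $L_N:\operatorname{Sym}^\nu_{2N}\to\mathbb R$ be linear, nonnegative on $M_{S+1/N,N}$, and not identically zero on $\operatorname{Sym}^\nu_{2d+1}$. Then there is $A\in\mathcal C_S^\infty$ with the following property. For every $\varepsilon>0$ there are an index $N$, a tuple $B\in\mathcal C$ with $\|B-A\|\le\varepsilon$, and a vector $\xi$, such that*
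$$L_N(p)=\langle p(B)\xi,\xi\rangle\qquad\text{for all }p\in\operatorname{Sym}^\nu_{2d+1}.$$

*Proof.* *Step 1: the limit tuple.* Proposition 3.6 gives Jacobi tuples $A^N\in\mathcal C$, with levels $E_j^N$ and vectors $\xi^N$. Choose orthonormal bases of all levels. We have $\dim E_j^N\le\nu n^j$ and $\|A^N\|\le1$. By a diagonal argument, pass to a subsequence along which each $\dim E^N_j$ is eventually constant and each block of each $A_i^N$ converges. For fixed $j$ and large $N$, identify $E_j^N$ with a fixed space $E_j$. Note that $E_0\neq0$.

The limit blocks form symmetric block tridiagonal matrices $A_i$ on $H=\bigoplus_jE_j$. The compression of $A$ to $V_j$ is the limit of the compressions of the $A^N$, so it lies in $\mathcal C$ by Lemma 2.2. It follows that $\|A\|\le1$ and that $\hat q(A)$ is nonnegative on a dense subspace. Thus $A\in\mathcal C$.

Let $s\in S$ have size $\ell$, and let $u\in V_j^\ell$. For large $N$, Proposition 3.6 gives $h_N$ of degree at most $j$ with
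$$\langle s(A^N)u,u\rangle+\tfrac1N\|u\|^2=L_N\big(h_N^*(s+\tfrac1NI)h_N\big)\ge0 .$$
By Lemma 3.5 the left side tends to $\langle s(A)u,u\rangle$. Such vectors $u$ are dense, so $A\in\mathcal C_S^\infty$.

*Step 2: the glued tuple.* Choose $m$ with $\pi^2/(4m^2)\le\varepsilon/2$, and define $a,b$ on $H$ by (3). For large $N$, let $\tilde A^N$ be the compression of $A^N$ to $V_{d+m}$, extended by zero to $H$. By Lemma 2.2,
$$B=a\tilde A^Na+bAb\in\mathcal C .$$
We have
$$B-A=a(\tilde A^N-A)a+(aAa+bAb-A).$$
The first term involves only finitely many blocks. Its norm is therefore at most $\varepsilon/2$ for large $N$.

The $(j,k)$ block of $aA_ia+bA_ib-A_i$ is
$$\big(\cos(\theta(j)-\theta(k))-1\big)P_jA_iP_k .$$
It vanishes unless $|j-k|=1$, and then it has norm at most $\pi^2/(8m^2)$. The norm of a single block diagonal is the supremum of the norms of its blocks. So the second term has norm at most $\pi^2/(4m^2)$, and $\|B-A\|\le\varepsilon$.

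Finally, $B$ and $A^N$ are Jacobi tuples with the same compression to $V_d$. By Lemma 3.5 and Proposition 3.6(a), we get $\langle p(B)\xi^N,\xi^N\rangle=L_N(p)$ for all $p\in\operatorname{Sym}^\nu_{2d+1}$. ∎

#### 3.3.4. Concluding the proof of Theorem 3.1

The implications (3)⇒(2)⇒(1) are clear. We prove (1)⇒(3) and the uniform bound together.

Assume first that $\mathcal C_S^\infty\neq\varnothing$. Suppose that for every $N>d$ we are given $f_N\in\operatorname{Sym}^\nu_{2d+1}\setminus M_{S+1/N,N}$. By Proposition 3.4 there are functionals $L_N$, nonnegative on $M_{S+1/N,N}$, with $L_N(f_N)<0$. Proposition 3.7 gives one tuple $A\in\mathcal C_S^\infty$ such that, for every $\varepsilon>0$,
$$f_N(B)\not\succeq0\quad\text{for some $N$ and some $B\in\mathcal C$ with }\|B-A\|\le\varepsilon .$$
If condition (3) fails for $f$, take $f_N=f$. Then condition (1) fails at $A$. If the uniform bound fails for some $\varepsilon$ and every $N$, we can choose all $f_N$ positive semidefinite on $\mathcal N_\varepsilon(S)$, which is a contradiction.

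Now assume that $\mathcal C_S^\infty=\varnothing$. Apply Proposition 3.7 with $\nu=1$ and $d=0$. It shows that, for some $K$, every functional nonnegative on $M_{S+1/K,K}$ vanishes at $1$. So $-2$ lies in the closure of this cone, and we can write
$$-2=g+p,\qquad g\in M_{S+1/K,K},\quad p\in\operatorname{Sym}^1_{2K},\quad\|p\|_1\le1 .$$
The polynomial $1+p$ is positive semidefinite on $\mathcal C$. By Proposition 3.6, no functional separates it from the closed cone $M_{\varnothing,K+1}$, so it lies in that cone. Hence $-1=g+(1+p)\in M_{S+1/K,K+1}$. The identity $4f=(f+I)^2-(f-I)^2$ now puts every $f\in\operatorname{Sym}^\nu_{2d+1}$ into $M_{S+1/N,N}$, with $N=K+2d+2$. ∎

## 4. Degree bounds on star-shaped sets

The bound in Theorem 3.1 comes from compactness. If the feasible set can be contracted to $0$, we can glue to the zero tuple instead of a limit. This produces matrices and a formula for the degree.

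### 4.1. Statement

Put $c(S)=\max_{s\in S}\sum_w|w|^3\|s_w\|$, with $c(\varnothing)=0$.

**Theorem 4.1.** *Let $\varepsilon>0$ and let $k\ge1$ be an integer. Assume that $s(0)\succeq0$ and $\deg s\le2k$ for all $s\in S$, and that for some $\eta>0$,*
$$s(tX)+\tfrac\varepsilon2I\in M_{S+\eta,k}\qquad\text{for all }s\in S,\ t\in[0,1]. \tag{4}$$
*Put $r=\big\lceil\sqrt{42\,c(S)/\varepsilon}\,\big\rceil$. If $f\in\operatorname{Sym}^\nu_{2d+1}$ is positive semidefinite at all matrix tuples in $\mathcal C_{S+\varepsilon}$ of size at most $\nu\sigma(d+r^2)$, then*
$$f\in M_{S,\;d+k+r^2+r}.$$

For $S=\varnothing$ take $k=1$. Then $r=0$, so positivity on matrices of size at most $\nu\sigma(d)$ gives $f\in M_{\varnothing,d+1}$. This recovers [CKP12, Theorem 3.4], as well as [HKM12, Theorem 1.1(1)] for bounded sets.

**Proposition 4.2.** *The hypotheses on $S$ in Theorem 4.1 hold in the following cases.*

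1. *Each $s\in S$ is either a positive semidefinite constant plus a homogeneous polynomial, or has the form $1-\sum_iX_i^{2e_i}$ with all $e_i\ge1$. Then $k=\max_s\lceil\frac12\deg s\rceil$ works for every $\varepsilon$.*
2. *$\mathcal C^\infty_S$ is star-shaped, that is, nonempty and closed under $A\mapsto tA$ for $t\in[0,1]$. Then some $k=k(q,S,\varepsilon)$ works.*

*Proof.* In the first case take $\eta=\varepsilon/2$. If $s-s(0)$ is homogeneous of degree $e$, then
$$s(tX)+\eta I=t^e(s+\eta I)+(1-t^e)(s(0)+\eta I).$$
For $s=1-\sum_iX_i^{2e_i}$, put $e=2\min_ie_i$ and add the sum of squares $\sum_i(t^e-t^{2e_i})X_i^{2e_i}$ to the right side.

In the second case, estimate (1) gives $\delta>0$ such that all the polynomials $s(tX)+\frac\varepsilon2I$ are positive semidefinite on $\mathcal N_\delta(S)$. The uniform bound in Theorem 3.1 gives (4) for large $k$, with $\eta=1/k$. ∎

### 4.2. Proof of Theorem 4.1

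Let $m=r^2$ and $N=d+k+m+r$. Suppose that $f\notin M_{S+\eta,N}$. This cone is closed because $0\in\mathcal C_S^\infty$. So there is a functional $L$, nonnegative on it, with $L(f)<0$. Let $A,\xi$ be given by Proposition 3.6.

If $S=\varnothing$, the compression of $A$ to $V_d$ contradicts the hypothesis on $f$, by Lemmas 2.2 and 3.5. So assume $S\neq\varnothing$, whence $r\ge1$. With $a$ from (3), put
$$B=aAa\in\mathcal C .$$
By Lemma 3.5, $\langle f(B)\xi,\xi\rangle=L(f)<0$. The space $V_{d+m}$ reduces $B$ and has dimension at most $\nu\sigma(d+m)$. To reach a contradiction it is therefore enough to show that $s(B)\succeq-\varepsilon I$ for every $s\in S$.

We compare $s(B)$ with an average of localized operators, as in proofs of the sharp Gårding inequality, cf. [LN66].

#### 4.2.1. An almost positive average

Define $\chi:\mathbb Z\to\mathbb R$ by $\chi(x)=r^{-1/2}\cos\frac{\pi x}{2r}$ for $|x|\le r$, and $\chi(x)=0$ otherwise. Then
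$$\sum_x\chi(x)^2=1,\quad\sum_xx\chi(x)^2=0,\quad\sum_xx^2\chi(x)^2\le m,\quad\sum_x(\chi(x+1)-\chi(x))^2\le\frac{\pi^2}{2m}. \tag{5}$$
For $z\in\mathbb Z$ let $\chi_z=\sum_j\chi(j-z)P_j$, so that $\sum_z\chi_z^2=I$. Put $\tau=\cos^2\theta$ and
$$T=\sum_{z\in\mathbb Z}\chi_z\,s(\tau(z)A)\,\chi_z .$$

If $z\ge d+m$, the middle factor is $s(0)\otimes I\succeq0$. If $z<d+m$, the range of $\chi_z$ lies in $V_j$ with $j=d+m+r-2=N-k-2$. A vector $u$ with components in $V_j$ equals $h(A)\xi$ with $\deg h\le j$. By Proposition 3.6(a) and (4),
$$\big\langle\big(s(tA)+\tfrac\varepsilon2I\big)u,u\big\rangle=L\big(h^*(s(tX)+\tfrac\varepsilon2I)h\big)\ge0\qquad(0\le t\le1).$$
Summing over $z$ gives $T\succeq-\frac\varepsilon2I$.

#### 4.2.2. Comparing $T$ with $s(B)$

The constant terms of $T$ and $s(B)$ agree. Let $w$ be a word of length $e\ge1$.

We have $\|aA_i-A_ia\|\le\pi/m$. Moving all factors $a$ in $w(B)$ to the left takes $e^2$ transpositions. Hence
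$$\|w(B)-a^{2e}w(A)\|\le\pi e^2/m. \tag{6}$$

The word $w$ contributes $T_w=\sum_z\tau(z)^e\chi_zw(A)\chi_z$ to $T$. The $(i,j)$ block of $T_w$ is $\gamma_{ij}P_iw(A)P_j$, where
$$\gamma_{ij}=\sum_z\tau(z)^e\chi(i-z)\chi(j-z).$$
The $(i,j)$ block of $a^{2e}w(A)$ is $\tau(i)^eP_iw(A)P_j$. Both blocks vanish for $|i-j|>e$.

The function $\tau$ is $C^1$ with $|\tau'|\le\pi/(2m)$, and $\tau'$ has Lipschitz constant at most $\pi^2/(2m^2)$. So $(\tau^e)'$ is bounded by $e\pi/(2m)$ and has Lipschitz constant at most $e^2\pi^2/(2m^2)$. Taylor's formula and the first three relations in (5) give
$$|\gamma_{ii}-\tau(i)^e|\le\frac{e^2\pi^2}{4m}.$$
For $|i-j|\le e$, the last relation in (5) gives
$$\Big|\gamma_{ij}-\frac{\gamma_{ii}+\gamma_{jj}}2\Big|\le\frac12\sum_z(\chi(i-z)-\chi(j-z))^2\le\frac{e^2\pi^2}{4m},$$
and we also have $\frac12|\tau(i)^e-\tau(j)^e|\le e^2\pi/(4m)$. Together these yield $|\gamma_{ij}-\tau(i)^e|\le5.8\,e^2/m$. There are at most $2e+1\le3e$ nonzero block diagonals, so
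$$\|T_w-a^{2e}w(A)\|\le17.4\,e^3/m. \tag{7}$$

By (6) and (7), $\|s(B)-T\|\le21\,c(S)/m\le\varepsilon/2$. Thus $s(B)\succeq-\varepsilon I$, which is the required contradiction. Hence $f\in M_{S+\eta,N}\subseteq M_{S,N}$. ∎

### 4.3. The order $1/\varepsilon$ is optimal

**Example 4.3.** Consider the polydisc in the letters $X,Y,W,Z$. For $0<\varepsilon\le\frac1{60}$ put
$$K=[Y,W],\qquad S=\{[X,K]-60\varepsilon Z^3,\ [Z,K]\},\qquad f=\tfrac89-Z .$$
The constraints are homogeneous cubics with $c(S)\le135$.

We claim that $f\succeq0$ on $\mathcal C_{S+\varepsilon}$. Suppose that $Z$ has an eigenvalue above $\frac89$ at a point of this set. Let $v$ be a unit eigenvector for the largest eigenvalue of $X+18Z$. That eigenvalue exceeds $15$, so $\langle Zv,v\rangle>\frac79$. Since $z^3\ge3z-2$ on $[-1,1]$, we get $\langle Z^3v,v\rangle>\frac13$. Then
$$0=\langle[X+18Z,K]v,v\rangle>20\varepsilon-19\varepsilon,$$
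which is absurd. Theorem 4.1 therefore gives $f\in M_{S,N}$ with $N=O(1/\varepsilon)$.

Now let $1\le N\le1/(60\varepsilon)$. On $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$, define $Ge_j=\sqrt{(j+1)/N}\,e_{j+1}$ for $j<N$, and $Ge_N=0$. Consider the symmetric contractions
$$X=\tfrac12(G+G^*),\qquad W=\operatorname{diag}((-1)^j),\qquad Y=\tfrac12(G-G^*)W,\qquad Z=I.$$
Here $K=G-G^*$, and $[X,K]=G^*G-GG^*$ acts as $1/N\ge60\varepsilon$ on $e_0,\dots,e_{N-1}$. In $M_{S,N}$ the multipliers of $S$ have degree at most $N-2$, so they map $e_0$ into the span of these vectors. The vector functional at $e_0$ is thus nonnegative on $M_{S,N}$. Its value at $f$ is $-\frac19$, so $f\notin M_{S,N}$.

Consequently, for fixed $k$ and bounded $c(S)$, the degree increment in Theorem 4.1 cannot be replaced by $o(1/\varepsilon)$.

## 5. Divide out the zeros

On open sets the zeros of a positive semidefinite polynomial can be removed altogether, as they can for polynomials in one variable. This section uses neither $q$ nor any boundedness assumption. Let $\Omega$ be the set of tuples $A$ of symmetric *matrices* with $s(A)\succ0$ for all $s\in S$.

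**Theorem 5.1.** *Assume $\Omega\neq\varnothing$. A nonzero symmetric polynomial $f$ is positive semidefinite on $\Omega$ if and only if*
$$f=g^*Qg$$
*for polynomials $g$ and $Q=Q^*$ with $Q\succ0$ on $\Omega$. The factorization can be chosen so that the rows $g_\alpha$ of $g$ satisfy*
$$\deg g_\alpha+\deg Q_{\alpha\beta}+\deg g_\beta\le\deg f\qquad\text{for all }\alpha,\beta. \tag{8}$$

### 5.1. Independent rows

We use the convention $\deg0=-\infty$. Call nonzero rows $g_1,\dots,g_\rho$ *independent* if
$$\deg\sum_\alpha p_\alpha g_\alpha=\max_\alpha(\deg p_\alpha+\deg g_\alpha)$$
for all scalar polynomials $p_\alpha$. Apply this first to the rows of $(g^*Q)g$ and then to the rows of $Q^*g$. We find that (8) holds automatically whenever $f=g^*Qg$ and $g$ has independent rows.

The next lemma is a standard consequence of Cohn's weak algorithm [Coh06].

**Lemma 5.2.** *A finitely generated left submodule of $\mathbb R\langle X\rangle^{1\times\nu}$ has a finite free basis of independent rows. A left submodule of finite codimension is finitely generated.*

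*Proof.* Order the monomials $we_\beta$ by length and then lexicographically. Consider those leading monomials of elements of the submodule that are not proper left multiples of other such leading monomials. Choose one element for each. The chosen elements generate, by division. The left multiples of their leading monomials by words are pairwise distinct, which gives independence. A free basis of a finitely generated module is finite.

If a submodule $J$ has finite codimension, some $R_e$ maps onto the quotient. Every row can then be reduced into $R_e$ by left multiples of elements of $J\cap R_{e+1}$. So this space generates $J$. ∎

### 5.2. Removing one zero

**Lemma 5.3.** *Let $Q$ be a symmetric $\rho\times\rho$ polynomial with $Q\succeq0$ on $\Omega$. Suppose $Q(A)v=0$ with $A\in\Omega$. Let the rows of $h$ be a free basis of*
$$J=\{p\in\mathbb R\langle X\rangle^{1\times\rho}: p(A)v=0\}.$$
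*Then $Q=h^*Q'h$ for a symmetric polynomial $Q'$ with $Q'\succeq0$ on $\Omega$.*

*Proof.* Let $B\in\Omega$ act on a space $E$, and choose a vector $y_\gamma\in E$ for each row $h_\gamma$. Write $y=(y_\gamma)_\gamma$, and view $E$ as a left module through $B$. Since $J$ is free, there is a module map $\phi:J\to E$ with $\phi(h_\gamma)=y_\gamma$. Extend $\phi$ linearly to all rows.

The map $p\mapsto\phi(X_ip)-B_i\phi(p)$ vanishes on $J$. So it equals $p\mapsto T_i\,p(A)v$ for some matrix $T_i$. The map $p\mapsto p(A)v\oplus\phi(p)$ therefore intertwines left multiplication by $X_i$ with
$$\hat A_i=\begin{bmatrix}A_i&0\\T_i&B_i\end{bmatrix}.$$
With $u=(\phi(e_\alpha))_\alpha$, this gives $h(\hat A)(v\oplus u)=0\oplus y$. Put
$$A_i(t)=\begin{bmatrix}A_i&tT_i^*\\tT_i&B_i\end{bmatrix},\qquad v_t=v\oplus tu .$$
For small $t$ we have $A(t)\in\Omega$. If $D=\operatorname{diag}(I,tI)$, then $D^{-1}A(t)D=\hat A+O(t^2)$. Hence
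$$h(A(t))v_t=(0\oplus ty)+O(t^2). \tag{9}$$

The rows of $Q$ lie in $J$, so $Q=Fh$ for some polynomial $F$. Take $B=A$ and $v'=0\oplus v$. By (9),
$$\langle Q(A(t))v_t,v_t\rangle=O(t^2),\qquad\langle Q(A(t))v_t,v'\rangle=t\langle F(A)y,v\rangle+O(t^2).$$
Also $\langle Q(A(t))v',v'\rangle=O(t)$. Since $Q(A(t))\succeq0$, the Cauchy–Schwarz inequality forces $\langle F(A)y,v\rangle=0$. As $y$ is arbitrary, $F^*(A)v=0$. So the rows of $F^*$ lie in $J$, and $Q=h^*Q'h$ for some $Q'$. We may replace $Q'$ by its symmetric part.

Now let $B\in\Omega$ and $y$ be arbitrary. By (9),
$$0\le\langle Q(A(t))v_t,v_t\rangle=t^2\langle Q'(B)y,y\rangle+O(t^3).$$
Thus $Q'(B)\succeq0$. ∎

### 5.3. Proof of Theorem 5.1

Only necessity needs proof. Consider factorizations $f=g^*Qg$ in which $g$ has independent rows and $Q=Q^*\succeq0$ on $\Omega$. One of them has $g=I$. Choose one for which the left module generated by the rows of $g$ meets $R_{\deg f}$ in the smallest dimension.

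If $Q_{\alpha\alpha}=0$, then row and column $\alpha$ of $Q$ vanish on $\Omega$. They are then zero, because $\Omega$ contains nonempty open sets at arbitrarily large matrix sizes. In that case we delete $g_\alpha$. So we may assume that all $Q_{\alpha\alpha}\ne0$, and (8) gives $g_\alpha\in R_{\deg f}$ for all $\alpha$.

Suppose that $Q(A)v=0$ with $A\in\Omega$ and some $v_\alpha\neq0$. The module $J$ of Lemma 5.3 has finite codimension, and the map $p\mapsto pg$ is injective. By Lemma 5.2, $J$ has a finite free basis $h$ such that $hg$ has independent rows. Lemma 5.3 gives
$$f=(hg)^*Q'(hg),\qquad Q'\succeq0\text{ on }\Omega .$$
The new row module $Jg$ is contained in the old one. It omits $g_\alpha$, because $e_\alpha\notin J$. This contradicts minimality, so $Q\succ0$ on $\Omega$. ∎

## 6. Concluding remarks

Theorem 3.1 describes $M_S$ for every finite $S$. A symmetric polynomial $f$ lies in $M_S$ if and only if some Lagrangian $f-\sum_jh_j^*s_jh_j$, with $s_j\in S$, is positive semidefinite near every point of $\mathcal C_S^\infty$, relative to $\mathcal C$.

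For eigenvalue optimization, assume $\mathcal C_S^\infty\ne\varnothing$, and let $f_\star$ be the infimum of the spectra of $f(A)$ over $A\in\mathcal C_S^\infty$. Suppose this infimum does not drop when the feasible set is enlarged to $\mathcal N_\varepsilon(S)$. Then
$$f_\star=\max\{\lambda: f-\lambda I\in M_{S,N}\},$$
with $N$ as in Theorem 3.1. Thus a single SDP is exact. The convex constraint may be active, but the condition says that the constraints in $S$ do not bind locally.

Our results concern polynomials with matrix coefficients, and in §§3–4 the convex part is bounded. They do not subsume the operator-coefficient and rational theorems of [JKM26, JKV26]. For general $S$ the bound $N$ in Theorem 3.1 is not explicit. For star-shaped sets and polynomials positive semidefinite on $\mathcal C_{S+\varepsilon}$, Theorem 4.1 bounds $N-d$ independently of $d$ and $\nu$. We do not know whether positivity on $\mathcal C^\infty_{S+\varepsilon}$ yields such an additive bound for every $S$.
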